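# EXACT AND APPROXIMATE ALGORITHMS FOR THE MIXED-INTEGER MODULAR DESIGN PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convergence theorem of Shaftel and Thompson covers nondegenerate modular design problems with no integer requirements. This paper allows degeneracy and retains the integer requirement on any chosen set of variables. If there are $p$ integer variables, each bounded by $K$, an exact optimum is found with a number of arithmetic operations and square roots that is polynomial in $pK$ and the dimensions. For integer data with $m$ parts, $n$ applications and largest requirement $U$, the all-integer problem is solved in time $(mn\sqrt U)^{1+o(1)}$, and every mixed problem is solved within a factor $1+\varepsilon$ in time $(mn/\varepsilon)^{1+o(1)}$. These two bounds omit factors polylogarithmic in the data. The all-integer problem is NP-hard with only two applications. Under the Strong Exponential Time Hypothesis, neither the exponent of $U$ nor that of $1/\varepsilon$ can be lowered.

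## 1. INTRODUCTION

In the modular design problem of Evans [6], a standard module contains $x_i$ units of part $i$, and application $j$ receives $y_j$ modules. We study the following form of it, called problem (P):

$$\min\ g(x,y)=XY,\qquad X=\sum_{i\in I}c_ix_i,\quad Y=\sum_{j\in J}d_jy_j \tag{1P}$$

$$\text{s.t.}\quad x_iy_j\ge r_{ij},\quad x_i>0,\quad y_j>0\qquad (i\in I,\ j\in J) \tag{2P}$$

$$x_i\ (i\in I_0)\ \text{ and }\ y_j\ (j\in J_0)\ \text{ integers} \tag{3P}$$

where

- $I=\{1,\dots,m\}$, $J=\{1,\dots,n\}$ and $N=m+n$;
- $c_i>0$ is a unit cost and $d_j>0$ is a demand;
- $R=(r_{ij})$ is a nonnegative matrix with no zero row or column, and $U$ is its largest entry;
- $I_0\subseteq I$ and $J_0\subseteq J$ are arbitrary, and $p=|I_0|+|J_0|$.

The data are integers unless we say otherwise. We write $g^*$ for the infimum in (P), and put
$$K_0=U\sum_ic_i\sum_jd_j,\qquad \Lambda=\log_2(2K_0).$$

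Evans [6], Charnes and Kirby [4] and Passy [13] treated the continuous case $p=0$. Shaftel and Thompson [16] posed the all-integer problem and gave a tree-pivoting method for its continuous relaxation. Their main result (Theorem 7 of the report) is that this method converges to the optimum of a nondegenerate continuous problem, in general only in the limit. They also outlined a finite variant, with no polynomial bound on its work. For the all-integer problem, Shaftel [15] proposed branch and bound.

The continuous case is now well understood, because in logarithmic variables it is dual to a separable convex flow problem. Végh [19] gave a strongly polynomial framework for a class of such problems. High-accuracy methods for convex flows run in almost linear time [3]. Agazzotti, Chambolle and Royer [1] gave a finite network simplex method for the corresponding unbalanced transport problem. None of these methods admits (3P).

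Two other papers are the closest to ours. Anderson and Sobti [2] studied tables whose cells have finite lists of shapes, and computed the convex hull of the attainable heights and widths by minimum cuts. Their method can be used to solve the all-integer problem in pseudo-polynomial time. Zambelli [20] solved mixed-integer difference constraints with linear costs by eliminating the continuous variables and using submodularity. His strongly polynomial bound relies on invariance under integer translations, which (P) lacks.

This paper establishes the following.

1.) For any $I_0$ and $J_0$, and real data that may be degenerate, (P) with its integer variables bounded by $K$ can be solved exactly in $O((pK+1)^{O(1)}N^4\log N)$ operations. For integer data, $K=K_0$ is no restriction when $I_0$ and $J_0$ are both nonempty (Theorem 3).

2.) For integer data, the all-integer problem can be solved in time $(\sum_{i,j}\sqrt{r_{ij}})^{1+o(1)}\Lambda^{O(1)}$. Every mixed problem can be solved within a factor $1+\varepsilon$ in time $(mn/\varepsilon)^{1+o(1)}\Lambda^{O(1)}$ (Theorems 4 and 5).

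3.) The all-integer problem is NP-hard for $n=2$. Under the Strong Exponential Time Hypothesis, the factors $\sqrt U$ and $1/\varepsilon$ cannot be replaced by smaller powers, even at the price of an arbitrary polynomial in the input length (Theorem 6).

An *operation* is an arithmetic operation, comparison or square root on real numbers. Square roots are also needed in [16]. *Time* refers to ordinary deterministic computation on binary data.

Setting $p=0$ in the first result gives a finite, polynomial replacement for the theorem of [16], with no nondegeneracy assumption. We regard that special case as an adaptation of known methods. To our knowledge, the treatment of mixed problems, the NP-hardness and the determination of the two exponents are new.

## 2. SUBMODULARITY IN THE MODULAR DESIGN PROBLEM

We first locate the solutions.

**LEMMA 1.**

(a) If $I_0$ and $J_0$ are both nonempty or both empty, then (P) has an optimum with every coordinate in $[1/K_0,K_0]$.

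(b) For any $I_0$, $J_0$ and $0<\eta\le1$, there is a feasible solution of cost at most $(1+\eta)g^*$ with every coordinate at least $\eta/K_0^2$.

PROOF. The solution $x_i=U$, $y_j=1$ costs $K_0$, so we consider only solutions with $XY\le K_0$. If both sets are nonempty, then $X,Y\ge1$. If both are empty, we may rescale $x$ and $y$ reciprocally so that $X=Y$. In either case $X,Y\le K_0$, so no coordinate exceeds $K_0$. Each variable occurs in a constraint with $r_{ij}\ge1$, and is therefore at least $1/K_0$. Compactness gives (a).

For (b) it remains, by symmetry, to treat $I_0\ne\emptyset=J_0$. Take a continuous optimum as in (a), multiply $x$ by $K_0/\eta$, and divide $y$ by the same number. Now $x_i\ge1/\eta$, so rounding $x$ up multiplies the cost by at most $1+\eta$. The continuous optimal value is at most $g^*$. ∎

Thus, when integer variables occur on one side only, $g^*$ equals the continuous optimal value. Section 7 shows that it need not then be attained.

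**DEFINITION.** With maxima and minima taken coordinatewise, let
$$(x,y)\vee(x',y')=(\max(x,x'),\min(y,y')),$$
$$(x,y)\wedge(x',y')=(\min(x,x'),\max(y,y')).$$

An assignment $z$ of positive integers to the $p$ integer variables is *admissible* if it satisfies (2P) on $I_0\times J_0$. It can then be completed to a feasible solution by making the other variables large. Let $h(z)$ be the least cost of a completion. Section 3 shows that this minimum exists.

**LEMMA 2.** If $z$ and $z'$ are admissible, then so are $z\vee z'$ and $z\wedge z'$, and
$$h(z\vee z')+h(z\wedge z')\le h(z)+h(z').$$

PROOF. Let $(x,y)$ and $(x',y')$ be optimal completions. Each of the products
$$\max(x_i,x_i')\min(y_j,y_j'),\qquad \min(x_i,x_i')\max(y_j,y_j')$$
is at least $\min(x_iy_j,x_i'y_j')\ge r_{ij}$. Hence the join and the meet of the two solutions are feasible completions of $z\vee z'$ and $z\wedge z'$. By the rearrangement inequality, the two products have sum at most $x_iy_j+x_i'y_j'$. Multiply by $c_id_j$ and sum over all cells. ∎

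This is an instance of the principle of Topkis [18] that partial minimization preserves submodularity. It plays the same role in [20].

## 3. THE RESTRICTED PROBLEM

In this section the data may be real. We fix an admissible $z$ and compute $h(z)$, following the scaling and contraction approach of Orlin [12] and Végh [19].

Since $2\sqrt{XY}=\min_{\theta>0}(X/\theta+\theta Y)$, we may minimize $X/\theta+\theta Y$ over $\theta$ and the continuous variables. Introduce the following nodes.

| Node $v$ | $t_v$ | $A_v$ | $B_v$ |
|---|---|---|---|
| row $i\notin I_0$ | $x_i/\theta$ | $c_i$ | $0$ |
| column $j\notin J_0$ | $1/(\theta y_j)$ | $0$ | $d_j$ |
| $0$ | $1/\theta$ | $\sum_{I_0}c_ix_i$ | $\sum_{J_0}d_jy_j$ |

If $p=0$, omit node $0$ and take $\theta=1$. Reciprocal rescaling of $x$ and $y$ shows that this loses nothing.

A constraint with $r_{ij}>0$ becomes $t_i\ge r_{ij}t_j$ if both its variables are continuous. It becomes $t_i\ge(r_{ij}/y_j)t_0$ if only $y_j$ is fixed, and $t_0\ge(r_{ij}/x_i)t_j$ if only $x_i$ is fixed. We obtain the *restricted problem* (H) on a directed graph with $s\le N$ nodes:

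$$\min_{t>0}\ \sum_v\left(A_vt_v+B_v/t_v\right) \tag{1H}$$

$$\text{s.t.}\quad t_u\ge\rho_{uv}t_v\quad\text{for every arc }(u,v). \tag{2H}$$

Here $\rho_{uv}>0$, $A_v,B_v\ge0$ and $A_v+B_v>0$. Of several arcs from $u$ to $v$, we retain only the strongest.

Problem (H) has an optimum. Indeed, on a sublevel set all the numbers $x_i/\theta$ and $\theta y_j$ are bounded above. By (2P) they are also bounded away from zero, so the set is compact. The rest of this section applies to any problem of the form (H) that has an optimum.

Put $b_v(t)=A_vt-B_v/t$, which is strictly increasing in $t$. For a function $f$ on the arcs, let $\partial f(v)$ be the outflow minus the inflow at $v$.

**DEFINITION.** A *complementary pair* $(t,f)$ consists of a feasible $t$ and a flow $f\ge0$ that is positive only on arcs tight at $t$. Its *errors* are $e_v=b_v(t_v)-\partial f(v)$.

In the variables $\log t_v$, the objective is strictly convex and the constraints are linear. The optimum $t^*$ is therefore unique. By the Kuhn-Tucker conditions, it belongs to a complementary pair $(t^*,f^*)$ with zero errors.

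**LEMMA 3.** Let $(t,f)$ be a complementary pair and let $\|e\|=\sum_v|e_v|$. Then

(a) $\sum_v|b_v(t_v)-b_v(t_v^*)|\le\|e\|$;

(b) every arc with $f_{uv}>\|e\|$ is tight at $t^*$.

PROOF. Put $\sigma_v=t_v/t_v^*$. If $f_{uv}>0$ then $\sigma_u\le\sigma_v$, and if $f^*_{uv}>0$ then $\sigma_u\ge\sigma_v$.

For $\tau\ge1$, let $S=\{v:\sigma_v>\tau\}$. No flow of $f$ leaves $S$, and no flow of $f^*$ enters it. Thus $\sum_Sb_v(t_v^*)\ge0$, and
$$\sum_Se_v\ \ge\ \sum_S|b_v(t_v)-b_v(t_v^*)|+f(\text{arcs entering }S).$$
In the same way, for $\tau\le1$ and $S'=\{v:\sigma_v<\tau\}$,
$$-\sum_{S'}e_v\ \ge\ \sum_{S'}|b_v(t_v)-b_v(t_v^*)|+f(\text{arcs leaving }S').$$
Adding the two inequalities at $\tau=1$ gives (a).

Suppose $f_{uv}>0$ and the arc is not tight at $t^*$. Then $\sigma_u<\sigma_v$. If $\sigma_v>1$, the arc enters $S$ for $\tau=\max(1,\sigma_u)$. Otherwise it leaves $S'$ for $\tau=\sigma_v$. In both cases $f_{uv}\le\|e\|$. ∎

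**LEMMA 4.** In $O(s^3)$ operations one can compute a number $\phi\ge0$ with the following properties.

(a) For $\psi>0$, a feasible $t$ with all $|b_v(t_v)|\le\psi$ exists if and only if $\psi\ge\phi$. Such a $t$ can then be found in $O(s^2)$ further operations.

(b) If $\phi=0$, then $t_v^*=\sqrt{B_v/A_v}$ for every $v$.

PROOF. Since (H) is feasible, the product of $\rho$ around a directed cycle is at most one. For $v$ reachable from $u$, let $\Pi_{uv}$ be the largest product along a path from $u$ to $v$, with $\Pi_{uu}=1$. The Floyd-Warshall method computes all these numbers in $O(s^3)$ operations.

The condition $|b_v(t_v)|\le\psi$ says that $t_v^-\le t_v\le t_v^+$, where
$$t_v^-=\frac{2B_v}{\psi+\sqrt{\psi^2+4A_vB_v}},\qquad t_v^+=\frac{\psi+\sqrt{\psi^2+4A_vB_v}}{2A_v},$$
and $t_v^+=\infty$ when $A_v=0$. A necessary condition is therefore
$$t_u^+\ge\Pi_{uv}t_v^-\quad\text{whenever $v$ is reachable from $u$}. \tag{3H}$$

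It is also sufficient. The vector $t_u=\max_v\Pi_{uv}t_v^-$ satisfies (2H), and under (3H) it lies between the bounds. It is positive because some node reachable from $u$ has $B_v>0$. Otherwise, shrinking $t^*$ by a common factor on all nodes reachable from $u$ would preserve feasibility and lower the cost.

Condition (3H) is automatic if $u=v$ or $A_uB_v=0$. For each remaining pair, put
$$\zeta=\sqrt{\frac{B_u/\Pi_{uv}+B_v}{A_u\Pi_{uv}+A_v}},\qquad \phi_{uv}=b_u(\Pi_{uv}\zeta)=-b_v(\zeta).$$
If $\psi\ge\phi_{uv}$, then $t_u^+\ge\Pi_{uv}\zeta\ge\Pi_{uv}t_v^-$. If $\psi<\phi_{uv}$, both inequalities are strictly reversed. Hence (a) holds with $\phi$ the largest of $0$ and the numbers $\phi_{uv}$.

If $\phi=0$, apply Lemma 3(a) with $f=0$ and let $\psi\to0$. This gives $b_v(t_v^*)=0$ for all $v$. So $A_v$ and $B_v$ are both positive, and (b) follows. ∎

**LEMMA 5.** Suppose a complementary pair has all flows multiples of $\Delta>0$ and all $|e_v|\le2\Delta$. In $O(s^3)$ operations one can obtain a complementary pair with all flows multiples of $\Delta$ and all $|e_v|\le\Delta$.

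PROOF. Suppose $e_w>\Delta$. Start with $W=\{w\}$ and repeatedly perform the first applicable step.

(i) If $e_w\le\Delta$, stop.

(ii) If some $v\in W$ has $e_v\le0$, send $\Delta$ from $w$ to $v$ along the arcs through which nodes joined $W$, and stop.

(iii) If a tight arc leaves $W$, or an arc with positive flow enters $W$, add its other end to $W$.

(iv) Multiply all $t_v$, $v\in W$, by a common factor that decreases from one until an earlier step applies.

In (iv), no flow crosses the boundary of $W$. Entering arcs gain slack, and leaving arcs are protected by (iii), so the pair stays complementary. Moreover $\sum_We_v=\sum_Wb_v(t_v)$, whose limit is at most zero as the factor tends to zero. Hence (iv) ends at a positive factor.

In (ii), the arcs of the path are still tight, and those traversed backward carry at least $\Delta$. This step also preserves complementarity.

Step (iv) lowers only positive errors, and never below zero. Step (ii) moves $e_w$ into $(0,\Delta]$ and raises one nonpositive error by $\Delta$. So at the end $|e_w|\le\Delta$, all errors remain in $[-2\Delta,2\Delta]$, and no error has left $[-\Delta,\Delta]$.

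If $e_w<-\Delta$, replace $t$ by $1/t$, reverse the arcs, and interchange $A$ and $B$. This negates the errors, so the same procedure applies. At most $s$ runs are needed in all.

A run has $O(s)$ steps. For each $v\notin W$, record the arc from $W$ with least ratio $t_u/(\rho_{uv}t_v)$, and an arc carrying flow from $v$ into $W$ if there is one. The factors at which (i) or (ii) becomes applicable solve equations of degree at most two. Each step therefore takes $O(s)$ operations. ∎

**THEOREM 1.** For an admissible $z$, the value $h(z)$ and an optimal completion can be found in $O(N^4\log N)$ operations.

PROOF. Compute $\phi$. If $\phi=0$, which is always so when $s=1$, Lemma 4(b) gives $t^*$.

Otherwise take $t$ from Lemma 4(a) with $\psi=\phi$, and put $f=0$ and $\Delta=\phi$. Repeatedly halve $\Delta$ and apply Lemma 5, until $\Delta\le\phi/(2s^2)$. This takes $O(s^3\log s)$ operations.

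The resulting $t$ is feasible, so by Lemma 4(a) some node has $|b_v(t_v)|\ge\phi$. At that node $|\partial f(v)|\ge\phi-\Delta\ge(2s^2-1)\Delta$. At most $s-1$ arcs enter it and at most $s-1$ leave it. Hence some arc carries more than $s\Delta\ge\|e\|$, and by Lemma 3(b) this arc is tight at $t^*$.

Call the arc $(u,v)$ and substitute $t_u=\rho_{uv}t_v$. The coefficients at $v$ become $A_v+\rho_{uv}A_u$ and $B_v+B_u/\rho_{uv}$. Any resulting loop is satisfied because $t^*$ satisfies it, so it can be deleted, as can dominated parallel arcs. We obtain a problem of the form (H) with one node fewer, whose optimum determines $t^*$. There are fewer than $N$ such rounds. ∎

## 4. THE THRESHOLD PROBLEM

The faster algorithms use a discrete problem (T). We are given a positive integer lower bound for each variable, and $\mu$ clauses
$$x_i\ge a\quad\text{or}\quad y_j\ge b \tag{1T}$$
with positive integer thresholds $a,b$. The objective is again $XY$.

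The ingredients of this section are known: the cut representation [2, 8], nested parametric cuts [7], and minimization of a product through a parametric linear objective [10]. We prove the form that gives the required time bound.

Discard the clauses implied by the lower bounds. The *levels* of a variable are its lower bound and its remaining thresholds. A solution is *basic* if every variable is at one of its levels. Rounding down to levels preserves every clause, so (T) has a basic optimum. Let $M$ be $\sum c_i+\sum d_j$ times the largest level. In a basic solution, $X$ and $Y$ are integers in $[1,M]$.

For $\lambda>0$, construct a network as follows.

- If $x_i$ has levels $a_0<a_1<\cdots$, create a node $[x_i<a_k]$ for each $k\ge1$. It receives an arc of capacity $c_i(a_k-a_{k-1})$ from the source.
- If $y_j$ has levels $b_0<b_1<\cdots$, create a node $[y_j\ge b_k]$ for each $k\ge1$. It sends an arc of capacity $\lambda d_j(b_k-b_{k-1})$ to the sink.
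- Add infinite arcs $[x_i<a_k]\to[x_i<a_{k+1}]$ and $[y_j\ge b_{k+1}]\to[y_j\ge b_k]$. For each clause (1T), add an infinite arc $[x_i<a]\to[y_j\ge b]$.

A set $S$ of statements forms, with the source, the source side of a finite cut exactly when it is the set of statements true in a basic feasible solution. The capacity of that cut is $X(S)+\lambda Y(S)$, less a term independent of $S$. These sets are closed under union and intersection. Both $X(S)$ and $Y(S)$ are additive up to a constant, and $Y(S)$ increases with $S$. Let $S(\lambda)$ be the smallest set giving a minimum cut.

**LEMMA 6.** If $\lambda<\lambda'$, then $S(\lambda')\subseteq S(\lambda)$.

PROOF. Write $S,S'$ for the two sets and $F_\lambda=X+\lambda Y$. Since $F_\lambda(S\cup S')\ge F_\lambda(S)$, additivity gives $F_\lambda(S\cap S')\le F_\lambda(S')$. Also $Y(S\cap S')\le Y(S')$. Hence $F_{\lambda'}(S\cap S')\le F_{\lambda'}(S')$, and the minimality of $S'$ gives the result. ∎

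**LEMMA 7.** One of the sets $S_k=S(k/M^2)$, $1\le k\le M^3$, gives an optimum of (T).

PROOF. Let $(X^*,Y^*)$ belong to a basic optimum. Every basic feasible solution satisfies
$$XY^*+X^*Y\ge2\sqrt{XYX^*Y^*}\ge2X^*Y^*,$$
with equality throughout only if $(X,Y)=(X^*,Y^*)$. Put $\lambda^*=X^*/Y^*$. For any other pair $(X,Y)$, integrality gives
$$(X-X^*)+\lambda^*(Y-Y^*)\ge1/M.$$
Take $k=\lfloor M^2\lambda^*\rfloor$, which lies in the stated range. Replacing $\lambda^*$ by $k/M^2$ changes the left side by less than $1/M$. So every minimum cut for this parameter has $(X,Y)=(X^*,Y^*)$. ∎

We use the following consequence of [3, Theorem 1.1]. A maximum flow in a network with $\mu$ arcs and integer capacities at most $M'\ge2$ can be found deterministically in time $\mu^{1+o(1)}\log^{O(1)}M'$. A search of the residual network then gives the smallest minimum cut.

**THEOREM 2.** A basic optimum of (T) can be found in time $(\mu+N)^{1+o(1)}\log^{O(1)}M$.

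PROOF. The network has $O(\mu)$ arcs. For each statement $v$, let $k(v)$ be the largest $k\le M^3$ with $v\in S_k$, or zero if there is none. By Lemma 6, $S_k=\{v:k(v)\ge k\}$. We find all the $k(v)$ by simultaneous bisection.

At each stage, $\{0,\dots,M^3\}$ is partitioned into intervals, and we know which interval contains each $k(v)$. Consider an interval $[\alpha,\beta]$, $\alpha<\beta$, whose set $W$ of statements is nonempty, and let $k=\lceil(\alpha+\beta)/2\rceil$. Statements of higher intervals lie in $S_k$, and those of lower intervals do not. Merge them with the source and the sink respectively, and retain only the arcs meeting $W$. The smallest minimum cut of this network, at $\lambda=k/M^2$, gives $S_k\cap W$. This divides $W$ between $[\alpha,k-1]$ and $[k,\beta]$.

After multiplication by $M^2$ the finite capacities are integers, and $M^6$ can serve as infinity. In any one stage, an arc occurs in at most two subproblems. There are $O(\log M)$ stages, so the flow computations meet the stated bound.

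Finally, sort the statements by $k(v)$ and pass through the distinct sets $S_k$, updating $X$ and $Y$. By Lemma 7, the least product encountered is optimal. ∎

## 5. THE ALGORITHMS

We need one more published result [14, Section 6]. Let a nonempty family of subsets of an $L$-element set be specified by required elements, forbidden elements and implications between pairs of elements. A real-valued submodular function on this family can be minimized with a number of evaluations and arithmetic operations polynomial in $L$.

**Algorithm 1** (any $I_0,J_0$, with integer variables at most $K$).

(1) If $r_{ij}>K^2$ for some $(i,j)\in I_0\times J_0$, report infeasibility.

(2) Form the statements $[x_i<a]$ and $[y_j\ge b]$ for $i\in I_0$, $j\in J_0$ and $2\le a,b\le K$. Identify each $z\in\{1,\dots,K\}^p$ with its set of true statements.

(3) Minimize $h$ over the admissible sets by the method of [14], using Theorem 1 for each evaluation.

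(4) Return an optimal completion of the minimizer.

**THEOREM 3.** For real data, degenerate or not, and any positive integer $K$, Algorithm 1 solves (P) exactly under the additional requirement that the integer variables be at most $K$. It uses $O((pK+1)^{O(1)}N^4\log N)$ operations. Its output is an optimum of (P) itself if $p=0$. The same is true if the data are integers, $I_0$ and $J_0$ are both nonempty, and $K=K_0$.

PROOF. An admissible assignment within the bound exists exactly when the assignment with all values $K$ is admissible. This justifies step (1).

The admissible sets are described by the implications between consecutive statements about one variable, together with
$$[x_i<a+1]\ \Rightarrow\ [y_j\ge b+1]$$
for all $(i,j)\in I_0\times J_0$ and $1\le a,b\le K$ with $ab<r_{ij}$. Here $[x_i<K+1]$ is read as true and $[y_j\ge K+1]$ as false.

Union corresponds to $\wedge$ and intersection to $\vee$, so $h$ is submodular on this family by Lemma 2. There are $p(K-1)$ statements, and the operation count follows from Theorem 1. The bound $K$ is vacuous when $p=0$, and the last assertion follows from Lemma 1(a). ∎

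**Algorithm 2** (all variables integer).

(1) Give every variable the lower bound one.

(2) For each cell and each integer $a$ with $1\le a\le\sqrt{r_{ij}}$, form the two clauses
$$x_i\ge a+1\ \text{ or }\ y_j\ge\lceil r_{ij}/a\rceil,\qquad\quad x_i\ge\lceil r_{ij}/a\rceil\ \text{ or }\ y_j\ge a+1.$$

(3) Return a basic optimum of this threshold problem.

**THEOREM 4.** For integer data, Algorithm 2 solves the all-integer problem in time $(\sum_{i,j}\sqrt{r_{ij}})^{1+o(1)}\Lambda^{O(1)}$, and hence in time $(mn\sqrt U)^{1+o(1)}\Lambda^{O(1)}$.

PROOF. Positive integers with $x_iy_j\ge r_{ij}$ satisfy all the clauses of the cell. If $x_iy_j<r_{ij}$, then $a=\min(x_i,y_j)$ is less than $\sqrt{r_{ij}}$, and one of its two clauses fails. So (P) and (T) have the same integer solutions, and basic solutions are integer.

Both $\mu$ and $N$ are at most $2\sum\sqrt{r_{ij}}$, and $M\le4K_0$. Theorem 2 gives the time bound. ∎

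**Algorithm 3** (any $I_0,J_0$, with tolerance $0<\varepsilon\le1$).

(1) Let $\eta$ be the largest power of two not exceeding $\varepsilon/7$, and $\ell$ the largest power of two not exceeding $\eta/K_0^2$. Let $G$ consist of the multiples of $\eta2^k$ in $[2^k,2^{k+1})$, for all integers $k$ with $2^k\ge\ell$.

(2) Give each continuous variable the grid $G$ and the lower bound $\ell$. Give each integer variable the grid $G\cap\mathbb Z$ and the lower bound one.

(3) For each cell and each grid value $a<r_{ij}/\ell$ of $x_i$, form the clause "$x_i\ge a^+$ or $y_j\ge b$". Here $a^+$ is the next grid value of $x_i$, and $b$ is the least grid value of $y_j$ with $ab\ge r_{ij}$.

(4) Measure all variables in units of $\eta\ell$, and return a basic optimum of this threshold problem.

**THEOREM 5.** For integer data and any $I_0,J_0$, Algorithm 3 returns a feasible solution of (P) of cost at most $(1+\varepsilon)g^*$, in time $(mn/\varepsilon)^{1+o(1)}\Lambda^{O(1)}$.

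PROOF. On the grids, the clauses are equivalent to (2P). Indeed, if $x_iy_j\ge r_{ij}$ and $x_i<a^+$, then $x_i\le a$ and so $y_j\ge b$. If $x_iy_j<r_{ij}$, then $x_i<r_{ij}/\ell$, and the clause for $a=x_i$ fails. Basic solutions lie on the grids, so the output is feasible for (P).

Rounding a number at least $\ell$ up to $G$ multiplies it by at most $1+\eta$. It also takes integers to integers. Where the spacing is at least one, the grid points are integers, and where it is smaller, every integer is already a grid point. Rounding up the solution of Lemma 1(b) thus gives a feasible grid solution of cost at most
$$(1+\eta)^3g^*\le(1+\varepsilon)g^*.$$
The output costs no more than this.

Each cell gives $O(\varepsilon^{-1}\log(2K_0/\varepsilon))$ clauses. All levels are multiples of $\eta\ell$ and are at most $2U/\ell$. After the change of units, $\log M=O(\log(2K_0/\varepsilon))$, and Theorem 2 gives the time bound. ∎

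## 6. LOWER BOUNDS

We reduce from the simultaneous incongruence problem, which goes back to Stockmeyer and Meyer [17]. Given moduli $D_l\ge2$ and residues $0\le\beta_l<D_l$, it asks for an integer $q$ with
$$q\not\equiv\beta_l\pmod{D_l},\qquad l=1,\dots,L. \tag{1L}$$

Rounding errors were used to encode hard problems by Lagarias [11] and by Eisenbrand and Rothvoß [5]. In our construction, $q$ is represented by the free scale factor of the continuous problem. One extra part and one extra application confine it to a narrow range.

Let $L\ge1$, let $D=\max D_l$, let $T$ be a positive common multiple of the moduli, and put
$$E=8(L+1)D,\qquad C=E+L,\qquad Q=E^3T,\qquad Z=100CQ^2,$$
$$\alpha_l=\frac1{D_l}+\frac{\frac12-\beta_l}{D_lQ},\qquad \alpha_l'=1-\frac1{D_l}+\frac{\frac12+\beta_l}{D_lQ}.$$
The numbers $\alpha_l,\alpha_l'$ lie in $(0,1)$, their sum exceeds one, and their products with $Z$ are integers. Consider the all-integer problem with demands $d=(1,100E^3)$ and the following $2L+2$ parts.

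| Part | Cost | Requirement in application 1 | Requirement in application 2 |
|---|---|---|---|
| $0$ | $E$ | $Z$ | $0$ |
| $l$ | $1$ | $\alpha_lZ$ | $0$ |
| $l'$ | $1$ | $\alpha_l'Z$ | $0$ |
| $*$ | $E^3$ | $0$ | $1$ |

**LEMMA 8.** This problem has $U\le200E^7T^2$. Let $\varepsilon=1/(12E^4T)$ and $\Phi=CQ+2E^3+E^3/(CT)$. If a feasible solution has cost $g\le(1+\varepsilon)g^*$, then (1L) is solvable if and only if $gQ/Z<\Phi+L+\frac12$.

PROOF. We have $U=Z$ and $C\le2E$, which gives the first assertion.

Fix $y_1$ and put $\xi=Z/y_1$, $q=\lceil\xi\rceil$ and $\omega=\xi/Q$. The best values of the other variables are
$$x_*=y_2=1,\qquad x_0=q,\qquad x_l=\lceil\alpha_l\xi\rceil,\qquad x_{l'}=\lceil\alpha_l'\xi\rceil.$$
Write $X=C\xi+E^3+\sigma$. Since $\alpha_l+\alpha_l'>1$,
$$\sigma\ge E(q-\xi)\ge0. \tag{2L}$$
Also $YQ/Z=1/\omega+1/(CT)$. Multiplying out gives $XYQ/Z=\Phi+\Psi$, where
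$$\Psi=E^3\frac{(\omega-1)^2}{\omega}+\sigma\left(\frac1\omega+\frac1{CT}\right). \tag{3L}$$

Let $V(q)$ be the number of conditions (1L) that $q$ violates. We claim that
$$q-\xi\le\frac1{8D}\ \text{ and }\ |\omega-1|\le\frac1E\quad\text{imply}\quad\sigma=C(q-\xi)+L+V(q). \tag{4L}$$
To see this, put
$$u=\frac{q-\beta_l+\frac12}{D_l},\qquad u'=q-\frac{q-\beta_l-\frac12}{D_l}.$$
Both numbers are at least $1/(2D)$ from every integer. Furthermore,
$$\alpha_l\xi-u=\frac{\xi-q}{D_l}+\frac{\frac12-\beta_l}{D_l}(\omega-1),$$
$$\alpha_l'\xi-u'=\Big(1-\frac1{D_l}\Big)(\xi-q)+\frac{\frac12+\beta_l}{D_l}(\omega-1).$$
Each difference has absolute value at most $1/(8D)+1/E<1/(2D)$. Hence $x_l+x_{l'}=\lceil u\rceil+\lceil u'\rceil$. This sum is $q+2$ when $q\equiv\beta_l\pmod{D_l}$, and $q+1$ otherwise. Summing over $l$ proves (4L).

Suppose first that some $y_1$ has $\Psi<L+\frac12$. Since $L+1\le E/16$, equation (3L) gives $(\omega-1)^2/\omega<1/(16E^2)$. This forces $\omega<2$, and then $|\omega-1|<1/E$. Next,
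$$\sigma\le\omega\Psi<(1+1/E)(L+\tfrac12)<L+1.$$
By (2L), $q-\xi<1/(8D)$. Now (4L) and $\sigma<L+1$ show that $V(q)=0$. So any feasible solution with $gQ/Z<\Phi+L+\frac12$ implies that (1L) is solvable.

Conversely, suppose (1L) is solvable. By periodicity it has a solution $q$ with $Q<q\le Q+T$. Take $y_1=\lceil Z/q\rceil$. Then
$$0\le q-\xi\le q^2/Z\le1/(25C),\qquad 0<\omega-1\le E^{-3}.$$
Thus $q=\lceil\xi\rceil$, and (4L) gives $\sigma\le L+\frac1{25}$. By (3L),
$$\Psi\le E^{-3}+(L+\tfrac1{25})(1+1/E)<L+\tfrac14.$$
Finally, $\Phi+L+\frac14\le3EQ=1/(4\varepsilon)$. Therefore $(1+\varepsilon)g^*Q/Z<\Phi+L+\frac12$. ∎

The Strong Exponential Time Hypothesis (SETH) [9] states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$.

**THEOREM 6.** The all-integer problem with $n=2$ is NP-hard. If SETH holds, then for no constants $\delta>0$ and $a$ is there an algorithm that, on all such problems of input length $S$,

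(a) finds an optimum in time $O(U^{1/2-\delta}S^a)$; or

(b) given $\varepsilon$, finds a solution of cost at most $(1+\varepsilon)g^*$ in time $O(\varepsilon^{-(1-\delta)}S^a)$.

PROOF. Take a nonempty $k$-CNF formula on $\nu$ variables with no empty, tautological or repeated clauses. Divide the variables into blocks of size at most $w$, and give the blocks distinct primes, each at least $2^w$. Let $T$ be their product.

An integer $q$ assigns truth values to a block through the last binary digits of its residue modulo that block's prime. By the Chinese remainder theorem, every truth assignment arises from some $q$. The truth of a clause depends only on $q$ modulo a product of at most $k$ of the primes. Forbid each residue that falsifies the clause. The resulting system (1L) is solvable exactly when the formula is satisfiable.

For $k=3$, use blocks of size one and the first $\nu$ primes. Then $D$, $L$ and $\log T$ are polynomial in $\nu$, and Lemma 8 proves NP-hardness.

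For (a) and (b) we may assume $\delta<\frac12$. Fix $k$ and use a constant number $s$ of blocks, with $w=\lceil\nu/s\rceil$. By Bertrand's postulate, the $i$-th prime can be chosen in $(2^{w+i-1},2^{w+i}]$. Then $T=O(2^\nu)$. The numbers $D,L,E,S$ and the time for the whole construction are all at most $2^{O(k\nu/s)}$ times a polynomial in $\nu$, where the constant in the exponent is absolute.

By Lemma 8, both $\sqrt U$ and $1/\varepsilon$ are at most $2^{\nu+O(k\nu/s)}$ times a polynomial. Either algorithm would therefore decide the formula in time
$$2^{(1-\delta)\nu+O((a+1)k\nu/s)}$$
times a polynomial. For $s$ large enough this is $O(2^{(1-\delta/2)\nu})$. Since $k$ was arbitrary, SETH would fail. ∎

## 7. EXAMPLES

Take unit costs and demands, and
$$R=\begin{pmatrix}7&0\\0&1\end{pmatrix}.$$

When all variables are integer, Algorithm 2 retains four clauses:
$$x_1\ge2\text{ or }y_1\ge7,\qquad x_1\ge3\text{ or }y_1\ge4,$$
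$$x_1\ge4\text{ or }y_1\ge3,\qquad x_1\ge7\text{ or }y_1\ge2.$$
The minimum cuts give $x_2=y_2=1$ and the following solutions.

| $\lambda$ | $(x_1,y_1)$ | $(X,Y)$ | $g$ |
|---|---|---|---|
| $(0,\frac13)$ | $(1,7)$ | $(2,8)$ | 16 |
| $(\frac13,1)$ | $(2,4)$ | $(3,5)$ | 15 |
| $(1,3)$ | $(4,2)$ | $(5,3)$ | 15 |
| $(3,\infty)$ | $(7,1)$ | $(8,2)$ | 16 |

The optimal cost is 15. Rounding up the continuous optimum $x=y=(\sqrt7,1)$ would give 16.

Next, require only $x_2$ and $y_2$ to be integer. Their best values are one. The restricted problem has a single arc, with $\rho=7$, and $\phi=\sqrt7$. Contracting this arc leaves two nodes with $(A,B)=(7,1)$ and $(1,1)$, and now $\phi=0$. We obtain $x_1=y_1=\sqrt7$ and $g=(1+\sqrt7)^2$. Thus square roots cannot be avoided in Theorem 3.

If instead only $x_1$ and $x_2$ must be integer, the infimum is again $(1+\sqrt7)^2$. By the Cauchy-Schwarz inequality, attaining it would require $x_1/x_2=\sqrt7$. This is why Theorem 3 keeps the bound $K$ when integer variables occur on one side only.

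Finally, replace 7 by a positive integer $r$, let $c=d=(r+1,1)$, and make all variables integer. With $x_2=y_2=1$, the cost is
$$(r+1)^2x_1y_1+(r+1)(x_1+y_1)+1.$$
The choice $(x_1,y_1)=(r,1)$ is cheaper than every choice with $x_1y_1>r$. The optimum is therefore the factorization of $r$ with the least sum of factors. A polynomial-time algorithm for $2\times2$ problems would thus factor integers.

## 8. CONCLUSIONS

The results compare with the theorem of [16] as follows.

a.) Convergence in the limit is replaced by exact termination with an explicit operation count, and degenerate data need no perturbation. The method is different from theirs, and we give no bound on the number of their pivots.

b.) Any subset of the integer requirements can be retained. With the integer variables bounded by $K$, a number of continuous problems polynomial in $pK$ suffices. This supports the expectation in [16] that the continuous problem would lead toward the integer one.

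c.) For integer data and under SETH, the best exponent of $U$ for the all-integer problem is $\frac12$, and the best exponent of $1/\varepsilon$ for the general problem is $1$. The lower bounds concern these exponents only, and not the accompanying factor $mn$.

d.) Theorems 4 and 5 bound ordinary running time, whereas Theorem 3 counts exact real operations. We have not bounded the bit complexity of its comparisons, nor determined the best exponent of $K$.
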